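# ONE MIXED PROXY CAN REPLACE THE CAUSAL GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can one noisy measurement that mixes many hidden factors stand in for knowledge of the causal graph? We consider nonparametric causal models with hidden confounding, observed together with one scalar proxy. The proxy is a sum of unknown signals from independent latent factors, plus independent noise of arbitrary law. Each observed variable must have a private factor that contributes a distinguishable non-Gaussian signal. If the confounders contribute such signals too, we identify, without the graph, every interventional distribution that do-calculus identifies with it. If confounders may leave no trace in the proxy, an explicit enlargement of the graph determines what is identified. The result uses a faithfulness condition, which we prove to be generic, and has a matching converse for discrete variables. The method reads causal structure from the complex poles of exponentially reweighted distributions. We also give a confounding test that is valid in finite samples under arbitrary additive mixing.

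## 1 INTRODUCTION

Given a causal graph, do-calculus decides whether an effect can be computed from observational data and supplies a formula when it can (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). The graph is rarely known, and its least certain parts usually concern hidden common causes. We ask how much of it can be replaced by one auxiliary measurement.

Take a medication $T$ and a recovery score $Y$. Access to care affects $T$, support at home affects $Y$, and household resources may affect both. A pretreatment deprivation index $W$ adds up such factors, with unknown weights and measurement error. The analyst sees only the total.

Anonymous (2027) shows that this kind of record defeats a treatment-anchored confounding diagnostic. Suppose $W=U_T+U_Y+\varepsilon$ mixes a treatment-only factor with an outcome-only factor. Then $W$ predicts both treatment and adjusted outcome, although there is no shared cause. That work excludes such mixtures by assumption, and it does not certify that an effect is identified.

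Additive mixing also carries information. Reweighting the population by $e^{zW}$ reweights each latent factor separately, so the factors remain independent and the graph is preserved. At complex values of $z$, each suitable factor leaves its own poles in the reweighted law. A causally valid operation on that law creates no new poles. We prove that the invalid operations we need to recognize generically do create them. This is enough to carry out causal identification without being given the graph.

### 1.1 Related work and the remaining gap

Proxy methods usually start from a known graph and designated proxy roles. They use two proxies (Kuroki & Pearl, 2014; Miao et al., 2018) or one proxy with a known, complete error mechanism (Vollmer et al., 2026). These assumptions can identify effects that do-calculus cannot. Our proxy has an unknown mechanism and need not be complete for any factor; its role is to replace the graph. Non-Gaussianity also reveals structure under hidden confounding when the causal mechanisms are linear (Hoyer et al., 2008). Here only the proxy is additive.

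With an unknown graph, conditional independences yield the effects identifiable from a partial ancestral graph (Jaber et al., 2019). This class can omit even the front-door effect. Bhattacharya & Nabi (2022) and Shah et al. (2023) check front-door conditions using auxiliary variables and partial structural knowledge. Multiple environments or exchangeable samples reveal more (Jaber et al., 2020; Karlsson & Krijthe, 2023). Without hidden confounding, they can identify both the graph and its effects (Guo et al., 2024). We know of no earlier nonparametric result that attains the full known-graph identification criterion from one population and one unlabelled proxy.

Several tools are borrowed. Kernels and fixing come from Tian & Pearl (2002) and Richardson et al. (2023). Our graph enlargement is related to dense connectivity (Shpitser et al., 2018). Complex zeros of transforms are central to deconvolution with unknown noise (Gassiat et al., 2022). Yang et al. (2026) reweight covariates to create synthetic environments for robust prediction. Our new step is to use poles to decide which causal operations are valid.

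### 1.2 Contributions

We establish (1) a procedure that decides identifiability and returns the causal effect from one mixed proxy, with the graph unknown **(Theorem 1)**; (2) genericity of its faithfulness condition **(Theorem 2)**; (3) a converse showing that the remaining effects are generically not identified, even from separately observed signals **(Theorem 3)**; and (4) a finite-sample confounding test and a pointwise consistent way to learn the identifying formula **(Propositions 1 and 2)**.

## 2 OBSERVED DATA AND CAUSAL MODEL

### 2.1 Variables and the question

We observe $X=(X_v)_{v\in V}$, with $V$ finite, and a real proxy $W$. Each $X_v$ takes values in a nondegenerate interval or a finite set with at least two elements. Integrals use Lebesgue or counting measure accordingly.

An unknown directed acyclic graph on $V$ gives parent sets $\mathrm{pa}(v)$. There are finitely many independent, nondegenerate latent factors $U_k$, with values in standard Borel spaces. Each has a nonempty set of children in $V$. Write $K(A)$ for the factors with a child in $A$. Given $U$, the density of $X$ is
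$$\prod_{v\in V}p_v(x_v\mid x_{\mathrm{pa}(v)},U_{K(v)}).$$
The *mechanisms* $p_v$ are bounded, measurable conditional densities that are continuous in $x$. The marginal density of $X$ is everywhere positive. An intervention on $T\subseteq V$ deletes the mechanisms of $T$ and sets $X_T=x_T$.

The mixed graph $G$ has the directed edges above, and an edge $u\leftrightarrow v$ whenever $u$ and $v$ share a factor. A pair may have both kinds of edge. For $A\subseteq V$, we use these standard notions in the induced graph $G[A]$:

- The ancestors $\mathrm{an}_A(v)$ and descendants $\mathrm{de}_A(v)$ include $v$. A subset of $A$ is *ancestral* if it contains its ancestors.
- A *district* is a connected component under bidirected edges.
- A vertex is *fixable in $A$* if its district contains none of its proper descendants.
- A set is *reachable* if it is obtained from $V$ by successively removing fixable vertices.

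For disjoint $T,Y\subseteq V$, put $Y^*=\mathrm{an}_{V\setminus T}(Y)$. When $G$ is known, $p(x_Y\mid\mathrm{do}(x_T))$ is nonparametrically identifiable from the law of $X$ exactly when
$$\text{every district of }G[Y^*]\text{ is reachable} \tag{ID}$$
(Richardson et al., 2023). This is the criterion attained by do-calculus. We ask whether $W$ lets us check it, and compute the effect, without $G$.

### 2.2 Conditions on the measurement

**Assumption 1** (Additive proxy). *The proxy is*
$$W=\sum_k S_k+\varepsilon,\qquad S_k=\phi_k(U_k), \tag{1}$$
*where $\varepsilon$ is independent of $(U,X)$, and $M_k(z)=\mathbb E e^{zS_k}$ exists for every $z\in\mathbb C$.*

The functions $\phi_k$, the factor laws and the number of factors are unknown. The noise needs no moments. For a vector of additive proxies, any linear combination can serve as $W$.

Let $Z_k$ be the set of complex zeros of $M_k$. Call a factor *marked* if $Z_k\ne\emptyset$. A sub-Gaussian signal is marked unless it is Gaussian or constant. Indeed, by Hadamard's factorization theorem, a zero-free entire function of order at most two is the exponential of a quadratic. In particular, every bounded nonconstant signal is marked.

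**Assumption 2** (Private signatures). *The sets $Z_k$ are pairwise disjoint. Each $v\in V$ is the only child of some marked factor.*

Disjointness holds after rescaling the signals by almost any weights, since a common zero restricts a ratio of weights to a countable set. The second requirement is substantive. A private marked factor resembles an instrument, but it is neither labelled nor observed separately.

The next condition is optional. We treat the cases with and without it.

**Assumption 3** (Marked confounding). *Every pair joined by a bidirected edge shares a marked factor.*

## 3 READING STRUCTURE FROM THE PROXY

### 3.1 Why look at poles?

Let $U_T\sim\mathrm{Bernoulli}(1/2)$, let $U_Y\sim\mathrm{Bernoulli}(1/3)$, and let $U$ be a fair sign. The index is $W=U_T+U_Y+\varepsilon$, so it does not measure $U$. For $|a|,|b|<1/4$, let
$$\mathbb P(T=1\mid U_T,U)=\tfrac14+\tfrac12U_T+aU,\qquad 
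\mathbb P(Y=1\mid T,U_Y,U)=\tfrac14(1+T+U_Y)+bU.$$
Reweight by $e^{zW}$, normalize, and write $w=e^z$. The noise cancels, leaving
$$\mathbb P_z(T=1)=\frac{1+3w}{4(1+w)},\qquad
\mathbb P_z(Y=1\mid T=1)=\frac12+\frac{w}{4(2+w)}+\frac{4ab(1+w)}{1+3w}.$$
The joint law has poles only at $w=-1$ and $w=-2$, the signatures of $U_T$ and $U_Y$. Conditioning on treatment creates another pole, at $w=-1/3$, exactly when $ab\neq0$. The new pole thus distinguishes a shared cause from a mixture of separate causes.

### 3.2 Reweighted kernels

For $A\subseteq V$, define
$$N_A(x;z)=\mathbb E\Big[e^{z\sum_{k\in K(A)}S_k}\prod_{v\in A}p_v\Big],\qquad
M_A=\prod_{k\in K(A)}M_k,\qquad Q_A=\frac{N_A}{M_A}. \tag{2}$$
The *kernel* $Q_A$ is meromorphic in $z$. At $z=0$ it equals $p(x_A\mid\mathrm{do}(x_{V\setminus A}))$. This value is positive, because the mechanisms are bounded and the density of $X$ is positive.

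Put $Z(A)=\bigcup_{k\in K(A)}Z_k$. For a family $F(x;z)$, let $\mathrm{Pol}(F)$ be the set of points that are poles of $F(x;\cdot)$ for at least one $x$.

**Lemma 1** (Kernel identities). *Under Assumption 1:*

*(a) The law of $(X,W)$ determines $Q_V$.*

*(b) If $B$ is ancestral in $A$, then $\int Q_A\,dx_{A\setminus B}=Q_B$.*

*(c) If disjoint sets $B,B'$ share no factor, then $Q_{B\cup B'}=Q_BQ_{B'}$.*

*(d) $Q_A$ depends on $x$ only through $x_{A\cup\mathrm{pa}(A)}$, and $\mathrm{Pol}(Q_A)\subseteq Z(A)$.*

Appendix A.1 gives the proof. For $v\in A$, put $L=A\setminus\mathrm{de}_A(v)$ and
$$Q_{A,v}=\int Q_A\,dx_{A\setminus v},\qquad R_{A,v}=\frac{Q_AQ_L}{Q_{L\cup v}}. \tag{3}$$
The first function is the marginal of $v$. The second divides $Q_A$ by the conditional density of $v$ given its nondescendants. Both $L$ and $L\cup v$ are ancestral in $A$, so their kernels are marginals of $Q_A$. When $v$ is fixable, this division represents an intervention: $R_{A,v}=Q_{A\setminus v}$ (Lemma A.1).

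### 3.3 Excluding exact cancellations

As in other forms of causal discovery, we exclude coincidences that conceal an edge.

**Assumption 4** (Faithfulness). *For every reachable $A$ and every $v\in A$:*

*(F1) At each $z\in Z(\mathrm{an}_A(v))$, the numerator $\int N_A\,dx_{A\setminus v}$ is nonzero for some $x$.*

*(F2) $Q_A$ depends on $x_u$ for each $u\in\mathrm{pa}(A)\setminus A$.*

*(F3) If $v$ is not fixable in $A$, then $R_{A,v}$ has a pole outside $Z(V)$.*

*(F4) If $A$ is the disjoint union of reachable sets $B,B'$ that share a factor, then $Q_A\ne Q_BQ_{B'}$.*

Theorem 2 shows that these conditions, including the existence of the poles in (F3), hold generically.

## 4 IDENTIFICATION WITHOUT THE GRAPH

### 4.1 The identification guarantee

Let $G^+$ be obtained from $G$ by adding $u\leftrightarrow v$ whenever $u$ and $v$ lie in the same district of every reachable set containing both. The two graphs have the same reachable sets (Lemma A.2).

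> **Input:** the law of $(X,W)$, disjoint sets $T,Y$, and whether Assumption 3 is asserted.
>
> 1. Obtain $Q_V$ and store the set $V$ with this kernel.
> 2. For each stored $A$ and each $v\in A$, set $L=\{w\in A:\mathrm{Pol}(Q_{A,v})\not\subseteq\mathrm{Pol}(Q_{A,w})\}$. Form $R_{A,v}$ from the corresponding marginals of $Q_A$. If $\mathrm{Pol}(R_{A,v})\subseteq\mathrm{Pol}(Q_V)$, store $A\setminus v$ with kernel $R_{A,v}$. Repeat until no new set appears.
> 3. Call vertices $u,u'$ *separated* if there are disjoint stored sets $B\ni u$ and $B'\ni u'$ whose union is stored and satisfies $Q_{B\cup B'}=Q_BQ_{B'}$. Call two disjoint stored sets *unlinked* if every pair across them is separated. If Assumption 3 is asserted, call them unlinked instead when their kernels have no common pole.
> 4. Search for pairwise unlinked stored sets $B_1,\dots,B_r$ whose union $D$ satisfies $Y\subseteq D\subseteq V\setminus T$, and whose kernels depend on $x$ only through $x_{D\cup T}$. If they exist, return $\int\prod_jQ_{B_j}(x;0)\,dx_{D\setminus Y}$. Otherwise return "not identified."
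>
> **Algorithm 1:** Identification from one mixed proxy. All searches follow a fixed order.

**Theorem 1** (One proxy replaces the graph). *Suppose Assumptions 1, 2 and 4 hold. Put $H=G$ if Assumption 3 holds and is asserted, and $H=G^+$ if it is not asserted.*

*The law of $(X,W)$ determines all reachable sets, their kernels, and the ancestor relation and districts within each. Algorithm 1 returns a density if and only if (ID) holds in $H$. The returned density is $p(x_Y\mid\mathrm{do}(x_T))$.*

Two models that satisfy these assumptions and have the same observed law therefore agree on every returned effect. Their graphs, numbers of factors and noise laws may differ. Appendix A.2 gives the proof.

### 4.2 Faithfulness is generic

The mechanisms form an infinite-dimensional set. We express genericity through finite-dimensional perturbations, in the manner of prevalence (Hunt et al., 1992). Given reference mechanisms $r_{vj}$, put
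$$p_v^\theta=\Big(1-\sum_j\theta_{vj}\Big)p_v+\sum_j\theta_{vj}r_{vj}. \tag{4}$$
Let $\Theta$ be the set of $\theta$ with all $\theta_{vj}>0$ and $\sum_j\theta_{vj}<1$ for every $v$.

**Theorem 2** (Generic faithfulness). *Fix the directed graph, the factors with their children, and signals satisfying Assumptions 1 and 2. There are finitely many positive reference mechanisms such that, for every choice of starting mechanisms $(p_v)$, the model $(p_v^\theta)$ satisfies Assumption 4 for Lebesgue-almost every $\theta\in\Theta$.*

In particular, an arbitrarily small random perturbation of this form makes any model faithful with probability one. Appendix A.3 gives the proof, in which Picard's theorem supplies the new poles.

### 4.3 No further effects are identified

**Theorem 3** (Converse). *In the setting of Theorem 2, let all observed variables be finite-valued, and let $H$ be as in Theorem 1. Suppose (ID) fails in $H$ for $(T,Y)$. For almost every $\theta$, there is a model with graph $H$ that satisfies the same assumptions as $(p_v^\theta)$ and has the same joint law of $(X,(S_k)_k,\varepsilon)$, but a different $p(x_Y\mid\mathrm{do}(x_T))$.*

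The original model can also be represented on $H$. For these queries, one noisy sum thus identifies as much as the graph $H$ together with labelled, noise-free observations of every signal. Appendix A.4 gives the construction.

### 4.4 Application: relations that conditional independence leaves open

**Two variables.** There are six mixed graphs on two vertices: no arrow or an arrow in either direction, each with or without confounding. Theorem 1 distinguishes all six, even when the confounder contributes nothing to $W$.

**Front-door adjustment.** Let $G$ consist of $t\to m\to y$ and $t\leftrightarrow y$. It implies no conditional independence, and neither does the graph with an extra edge $t\to y$. Fast Causal Inference cannot distinguish them. Both satisfy $G^+=G$. Algorithm 1 returns the effect of $t$ on $y$ in the first graph and declines in the second, without Assumption 3.

**When marked confounding matters.** Let $G$ consist of $c\to t\to y_1$ and $y_1\leftrightarrow c\leftrightarrow y_2\leftrightarrow t$. Both $\{y_1\}$ and $\{y_2\}$ are reachable, but only $V$ is a reachable set containing both. Hence $G^+$ contains $y_1\leftrightarrow y_2$. The joint effect of $t$ on $(y_1,y_2)$ is identified with Assumption 3, and generically not without it.

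## 5 GUARANTEES FROM FINITE SAMPLES

Let the data be $n$ independent copies of $(X,W)$, with $X$ finite-valued.

### 5.1 A confounding test that tolerates mixing

Return to one treatment $T$ and one outcome $Y$, and fix values $t,y$. Let $Y(t)$ be the potential outcome. Consider the null
$$W=W_1+W_2,\qquad (W_1,T)\ \text{is independent of}\ (W_2,Y(t)). \tag{5}$$
It covers every additive mixture of separate causes and independent sensor noise, including the misleading mixtures of Anonymous (2027).

Let $\mu$ be the law of $W$, and put $\mu_t=\mathbb P(W\in\cdot\,,T=t)$ and $\mu_{ty}=\mathbb P(W\in\cdot\,,T=t,Y=y)$. Write $*$ for convolution and $\|\sigma\|=\sup_w|\sigma((-\infty,w])|$. Define
$$\Delta=\inf_\nu\|\mu*\mu_{ty}-\nu*\mu_t\|,$$
where $\nu$ ranges over sub-probability measures on $\mathbb R$. Let $\Delta_n$ be the value of the same convex problem for the empirical measures. Reject when
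$$\Delta_n>c_n=3\sqrt{\log(6/\alpha)/(2n)}.$$

**Proposition 1** (Validity and power). *Under (5), the rejection probability is at most $\alpha$ for every $n$. Whenever $\Delta>c_n$, it is at least $1-6e^{-2n(\Delta-c_n)^2/9}$.*

*Now let $G$ consist of $T\to Y$ and $T\leftrightarrow Y$, and let Assumption 1 hold. Suppose $\varepsilon$ has all exponential moments and some factor in $K(T)$ has a nonconstant signal. Then $\Delta>0$ for almost every $\theta$ in (4), with the reference mechanisms of Appendix A.3.*

Validity needs no faithfulness, tail condition or regression rate. The power statement permits Gaussian signals.

### 5.2 Learning the formula

Say that a model is *resolved within radius $\rho$* if the zeros required by Assumption 2 (and 3, if asserted) and the poles required by (F3) can be found in $|z|<\rho$. Only finitely many such points are needed, so every model in Theorem 1 is resolved within some radius.

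**Proposition 2** (Consistent selection). *Fix $\rho$. There is a procedure with the following property. For every model in Theorem 1 that is resolved within radius $\rho$, it reproduces the verdict and formula of Algorithm 1 with probability at least $1-Ce^{-cn^{1/3}}$. The positive constants $C,c$ depend on the model. When a formula is returned, its empirical plug-in estimate is $\sqrt n$-consistent and asymptotically normal.*

Appendix B proves both propositions.

## 6 DISCUSSION AND LIMITATIONS

Some restriction on the proxy is necessary. If $W$ could depend arbitrarily on the factors, every law of $(T,Y,W)$ would have an unconfounded explanation. One would generate $(T,Y)$ from independent noises and then draw $W$ from its conditional law. Additivity alone is also insufficient, since a nondegenerate Gaussian triple has an additive, unconfounded representation in either causal order.

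The main scientific requirements are additivity and a private contribution from every variable. Identification holds within the class of faithful models. Our results concern unconditional interventional distributions and do not claim to recover every edge.

Analytic continuation is ill-conditioned. Proposition 2 is pointwise, needs a known radius and uses an exhaustive search. In Proposition 1, $\Delta$ can be very small. We have run no experiments, and stable algorithms for moderate samples remain to be developed.

## A IDENTIFICATION ARGUMENTS

### A.1 Kernel and graph identities

**Proof of Lemma 1.** For real $s$ near zero, $\mathbb Ee^{isW}=M_V(is)\,\mathbb Ee^{is\varepsilon}$ is nonzero. The complex measure
$$\mathbb E[e^{isW}\mathbf 1\{X\in\cdot\}]\,/\,\mathbb Ee^{isW}$$
has density $Q_V(\cdot\,;is)$. This density is continuous by dominated convergence, so it is determined at every $x$. The identity theorem then determines $Q_V(x;\cdot)$ on $\mathbb C$, proving (a).

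For (b), integrate the vertices of $A\setminus B$ in reverse topological order. None is a parent of $B$, so each mechanism integrates to one. Each factor in $K(A)\setminus K(B)$ then contributes $M_k$, which cancels. Part (c) follows from independence of the factors, and (d) from (2). □

The next two lemmas adapt standard facts about fixing.

**Lemma A.1.** *If $v$ is fixable in $A$, then $R_{A,v}=Q_{A\setminus v}$.*

*Proof.* Let $D$ be the district of $v$ in $A$. Fixability gives $D\subseteq L\cup v$. Since $D$ shares no factor with $A\setminus D$, Lemma 1(c) gives
$$\frac{Q_A}{Q_{A\setminus v}}=\frac{Q_D}{Q_{D\setminus v}}=\frac{Q_{L\cup v}}{Q_L}.\qquad\square$$

**Lemma A.2.** *Ancestral subsets and unions of districts of a reachable set are reachable. The graphs $G$ and $G^+$ have the same reachable sets, and the same districts within each.*

*Proof.* Remove the complement of the subset in reverse topological order. For an ancestral subset, each removed vertex has no remaining child. For a union of districts, the removed vertex's current district lies in the remaining complement, where that vertex comes last. In both cases it is fixable.

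By definition, no added edge of $G^+$ joins different districts of a reachable set of $G$. Districts and fixability therefore agree on these sets. Induction from $V$ shows that the reachable sets agree. □

### A.2 Proof of Theorem 1

**Ancestors.** Let $A$ be reachable. By Lemma 1(b), $Q_{A,v}$ is a marginal of $Q_{\mathrm{an}_A(v)}$. It is thus an entire function divided by $M_{\mathrm{an}_A(v)}$. Together with (F1), this gives
$$\mathrm{Pol}(Q_{A,v})=Z(\mathrm{an}_A(v)).$$
Condition (F1) also shows that $N_A(\cdot\,;z)\not\equiv0$ at each $z\in Z(A)$. Hence $\mathrm{Pol}(Q_A)=Z(A)$.

If $v\in\mathrm{an}_A(w)$, then $\mathrm{Pol}(Q_{A,v})\subseteq\mathrm{Pol}(Q_{A,w})$. Otherwise, the private marked factor of $v$ has no child in $\mathrm{an}_A(w)$. By disjointness, its zeros belong to the first pole set and not to the second. Step 2 therefore computes $L=A\setminus\mathrm{de}_A(v)$.

**Reachable sets.** If $v$ is fixable, Lemma A.1 gives $R_{A,v}=Q_{A\setminus v}$, whose poles lie in $Z(V)=\mathrm{Pol}(Q_V)$. If $v$ is not fixable, (F3) gives a pole outside that set. By induction from Lemma 1(a), the stored sets are exactly the reachable sets, each with its correct kernel.

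**Districts and links.** Suppose $u,u'$ lie in different districts of a reachable $A$. Let $B$ be the district of $u$ and $B'=A\setminus B$. Both are reachable by Lemma A.2, and $Q_A=Q_BQ_{B'}$ by Lemma 1(c). Conversely, by (F4), such a factorization into reachable sets implies that no bidirected edge joins them.

This recovers the districts of every reachable set. It also shows that two vertices are separated exactly when $G^+$ has no bidirected edge between them.

Under Assumptions 2 and 3, disjoint sets $B,B'$ share a factor exactly when $Z(B)\cap Z(B')\ne\emptyset$. In both versions of Step 3, then, "unlinked" means that no bidirected edge of $H$ joins the sets.

**Success under (ID).** The districts of $H[Y^*]$ are reachable and pairwise unlinked, and $\mathrm{pa}(Y^*)\subseteq Y^*\cup T$. They meet the requirements of Step 4.

**Correctness of any success.** Suppose Step 4 finds $B_1,\dots,B_r$. By (F2), $\mathrm{pa}(D)\subseteq D\cup T$, so $D$ is ancestral in $V\setminus T$. Lemma 1(b) and (c) give
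$$p(x_D\mid\mathrm{do}(x_T))=Q_D(x;0)=\prod_jQ_{B_j}(x;0).$$
The returned marginal is therefore correct.

It remains to deduce (ID). We have $Y^*\subseteq D$. Since $B_j$ avoids $T$, the set $Y^*\cap B_j$ is ancestral in $B_j$ and hence reachable. No bidirected edge of $H$ joins different $B_j$. Each district of $H[Y^*]$ is thus a district of some $H[Y^*\cap B_j]$, and is reachable by Lemma A.2. □

### A.3 Proof of Theorem 2

**Reference mechanisms.** For each $v$, choose a positive, bounded, continuous density $q_v$. Choose a bounded continuous function $\xi_v(x_v)$ with mean zero and variance one under $q_v$. Fix a point $x^*$ at which no $\xi_v$ vanishes. On finite sets, choose $\xi_v$ without zeros, so that $x^*$ is arbitrary.

For each factor we choose a bounded function $h_k(U_k)$ with mean zero and variance one. If $S_k$ is constant, any such function will do. Otherwise, we standardize $\cos(\omega S_k)+\sin(\omega S_k)$ for a real $\omega$ chosen as follows.

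For $z_0\in Z_k$, the function
$$\omega\mapsto\mathbb E\big[e^{z_0S_k}\{\cos(\omega S_k)+\sin(\omega S_k)\}\big]$$
is entire, with $j$th derivative $\pm M_k^{(j)}(z_0)$ at zero. It is therefore not identically zero. The variance of $\cos(\omega S_k)+\sin(\omega S_k)$ is also analytic and not identically zero, since it equals $\omega^2\mathrm{Var}(S_k)+O(\omega^3)$. Choose $\omega$ outside the countably many zeros of all these functions. Centering has no effect at $z_0$ because $M_k(z_0)=0$. Hence
$$\mathbb E[e^{z_0S_k}h_k]\neq0\qquad\text{for all }z_0\in Z_k. \tag{A.1}$$
For a nonconstant signal, put $m_k(z)=\mathbb E[e^{zS_k}h_k]/M_k(z)$. Then $m_k(0)=0$, and $m_k\not\equiv0$ by uniqueness of Fourier transforms.

A *monomial at $v$* is a product of distinct functions from $\{\xi_u:u\in\mathrm{pa}(v)\}\cup\{h_k:k\in K(v)\}$, including the empty product. The reference mechanisms are $q_v$ and $q_v(1+\kappa\xi_vg)$, where $g$ ranges over these monomials. Take $\kappa>0$ small enough that all are positive.

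Allow $\theta$ in (4) to take arbitrary real values. We can then attain
$$p_v^\theta=q_v(1+\xi_vg_v)\quad\text{for all }v, \tag{A.2}$$
where each $g_v$ is any monomial at $v$ or zero.

For fixed $x,z$, each $N_A(x;z)$ is a polynomial in $\theta$, affine in each block $\theta_v$. A polynomial that is nonzero somewhere is nonzero almost everywhere, as in Meek (1995). It is therefore enough to evaluate such a polynomial at one *witness* of the form (A.2), which need not be a probability model. Unspecified $g_v$ are zero below.

**Condition (F1).** Let $z_0\in Z_k$, with a directed path $k\to w_1\to\dots\to w_r=v$ whose observed vertices lie in $A$. Take $g_{w_1}=h_k$ and $g_{w_i}=\xi_{w_{i-1}}$ for $i>1$. Successive integration gives
$$\int N_A\,dx_{A\setminus v}=q_v\big\{M_k+\xi_v\,\mathbb E[e^{zS_k}h_k]\big\}\prod_{l\in K(A)\setminus k}M_l.$$
This is nonzero at $(x^*,z_0)$ by (A.1) and disjointness of the zero sets. There are only countably many choices of $(A,v,z_0)$.

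**Condition (F2).** For $u\to w$ with $u\notin A$ and $w\in A$, take $g_w=\xi_u$. Then $Q_A(x;0)=(1+\xi_w\xi_u)\prod_Aq_v$, which depends on $x_u$.

**Condition (F4).** If $u\in B$ and $w\in B'$ share a factor $k$, take $g_u=g_w=h_k$. At $(x^*,0)$,
$$Q_A-Q_BQ_{B'}=\xi_u\xi_w\prod_Aq_v\neq0.$$

**Condition (F3): two nonvanishing functions.** Suppose $v$ is not fixable in $A$, and let $k_0$ be its private marked factor. There is a direction $e$ in parameter space that changes only $p_v^\theta$, at the constant rate $q_v\xi_vh_{k_0}$. Write
$$a=Q_{L\cup v}(x^*;\cdot),\qquad b=Q_A(x^*;\cdot).$$
At $\theta+\tau e$ these functions become $a+\tau\dot a$ and $b+\tau\dot b$, while $Q_L$ is unchanged. We first show that, for almost every $\theta$,
$$J:=a\dot b-b\dot a\not\equiv0,\qquad a\,\partial_z\dot a-\dot a\,\partial_za\not\equiv0. \tag{A.3}$$
Both expressions are polynomial in $\theta$ at each $z\notin Z(V)$, so one witness suffices.

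Take a shortest bidirected path $v=v_0\leftrightarrow\dots\leftrightarrow v_r$ in $A$ from $v$ to the set of its proper descendants. Its interior vertices lie in $L$. Let $k_i$ be a factor shared by $v_{i-1}$ and $v_i$. These factors are distinct, since a repetition would shorten the path. They also differ from the private factor $k_0$. Set
$$g_{v_0}=h_{k_1},\qquad g_{v_i}=h_{k_i}h_{k_{i+1}}\ \ (0<i<r),\qquad g_{v_r}=h_{k_r}.$$
For a nonempty proper subset $I\subset\{0,\dots,r\}$, the product $\prod_{i\in I}g_{v_i}$ contains some $h_k$ exactly once, so it has mean zero. The full product has mean one. Omitting the positive constants $\prod q_u(x_u^*)$, we obtain near $z=0$
$$a=1+O(z),\qquad b=1+\prod_{i=0}^r\xi_{v_i}+O(z),$$
$$\dot a=\xi_vm_{k_0}(z)\{1+O(z)\},\qquad \dot b=\xi_vm_{k_0}(z)\{1+O(z)\}.$$
Thus $J/m_{k_0}$ tends to $-\xi_v\prod_i\xi_{v_i}\ne0$. Also, $\dot a/a$ vanishes at zero without vanishing identically, so it is nonconstant. This proves (A.3).

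**Condition (F3): producing the pole.** Fix any closed discrete set $E\subset\mathbb C$ containing $Z(V)$. Let $\Theta'$ be the set of $\theta\in\Theta$ for which $a$ has a zero outside $E$ at which $b\,Q_L(x^*;\cdot)\ne0$. Such a zero is a pole of $R_{A,v}$. The set $\Theta'$ is open by Hurwitz's theorem, and hence measurable.

Fix $\theta\in\Theta$ satisfying (A.3). Let $E'$ consist of $E$ and the zeros of $J$ and $Q_L(x^*;\cdot)$. This set is countable. The function $-a/\dot a$ is meromorphic on $\mathbb C$ and nonconstant, so by Picard's theorem it omits at most two values. For all but countably many real $\tau$, there is consequently a point $z_\tau\notin E'$ with $(a+\tau\dot a)(z_\tau)=0$. At that point,
$$0\neq J=(a+\tau\dot a)\dot b-(b+\tau\dot b)\dot a,$$
so $b+\tau\dot b\ne0$. Therefore $\theta+\tau e\in\Theta'$ for all but countably many $\tau$ with $\theta+\tau e\in\Theta$.

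It follows that the points of $\Theta\setminus\Theta'$ satisfying (A.3) meet each line parallel to $e$ in a countable set. By Fubini's theorem, $\Theta'$ has full measure. Taking $E=Z(V)$ proves (F3). A countable union of the exceptional null sets completes the proof. □

### A.4 Proof of Theorem 3

We construct two perturbations that cancel in the observed law but not under intervention. Perturbing mechanisms through shared latent variables follows the approach of Evans (2018). Write $p_v=p_v^\theta$. These mechanisms are bounded away from zero.

**The obstruction.** Let $D$ be an unreachable district of $H[Y^*]$, and let $A$ be a minimal reachable set containing $D$. Then $A\neq D$. By Lemma A.2 and minimality, $A$ is bidirected-connected in $H$. Each vertex of $A\setminus D$ has a child in $A$, since otherwise it could be removed. Finally $A\not\subseteq Y^*$, because $D$ is a maximal bidirected-connected subset of $Y^*$.

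**The perturbations.** For $v\in D$, let $\eta_v(x_v,x_{\mathrm{pa}(v)})$ sum to zero over $x_v$; we choose these functions below. We define several *systems*, indexed by $j$. Each consists of a set $B_j$ and functions $\psi_v^j$, $v\in B_j$, that sum to zero over $x_v$.

The first system has set $D$ and functions $\eta_v$. There is one further system for each configuration $a$ of $X_{A\setminus D}$, with set $A$. Let $I_v^a$ indicate that $x_w=a_w$ for every $w\in\mathrm{pa}(v)\cap(A\setminus D)$. Choose $a'_v\neq a_v$ and put
$$\psi_v^a=\begin{cases}I_v^a\,\eta_v,&v\in D,\\[2pt] I_v^a\,p_v(a_v\mid x_{\mathrm{pa}(v)},U_{K(v)})\big(\mathbf 1\{x_v=a_v\}-\mathbf 1\{x_v=a_v'\}\big),&v\in A\setminus D.\end{cases}$$
Then negate $\psi_v^a$ at one fixed vertex, for every $a$. Each vertex of $A\setminus D$ has a child in $A$, so $\prod_AI_v^a=\mathbf 1\{x_{A\setminus D}=a\}$. Hence
$$\sum_a\prod_{v\in A}\psi_v^a=-\prod_{v\in D}\eta_v\prod_{v\in A\setminus D}p_v. \tag{A.4}$$

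Attach to each bidirected edge of $H$ a new factor with zero signal. Its value is a vector of independent fair signs, one for each system. Choose a bidirected spanning tree of each $B_j$. Let $\sigma_v^j$ be the product of the $j$th signs over the edges of that tree incident to $v$. For small $\delta>0$,
$$\tilde p_v=p_v+\sum_{j:\,v\in B_j}\delta^{1/|B_j|}\sigma_v^j\psi_v^j$$
defines positive mechanisms on $H$.

A product of the $\sigma_v^j$ over a nonempty proper subset of $B_j$ has mean zero. The product over all of $B_j$ equals one. All the $B_j$ contain $D$, so at most one system occurs in any surviving term of $\prod\tilde p_v$. For every $C\subseteq V$, averaging over the signs therefore gives
$$\mathbb E_\sigma\prod_C\tilde p_v=\prod_Cp_v+\delta\sum_{j:\,B_j\subseteq C}\ \prod_{B_j}\psi_v^j\prod_{C\setminus B_j}p_v. \tag{A.5}$$

**The observed law is unchanged.** For $C=V$, the sum in (A.5) vanishes by (A.4). The joint law of $X$, the original factors and $\varepsilon$ is thus preserved.

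The new model has the same marked factors and the same functions $M_A$. By Lemma A.2, it has the same reachable sets and fixable vertices within them. Lemmas 1(b) and A.1 then show that its reachable kernels are unchanged. It inherits (F1)–(F3). It also inherits (F4): a split of a reachable set is crossed by a bidirected edge of $H$ only if it is crossed by one of $G$. Assumption 3 is preserved when $H=G$. Taking $\delta=0$ represents the original model on $H$.

**The effect changes.** For $C=Y^*$, only the first system contributes to (A.5). The effect changes by
$$\delta\sum_{x_{Y^*\setminus Y}}Q_{Y^*\setminus D}(x;0)\prod_{v\in D}\eta_v. \tag{A.6}$$
This is polynomial in $\theta$. It remains to choose $\eta$ and one witness at which it is nonzero.

For each $w\in Y^*\setminus Y$, select a child $c(w)\in Y^*$. These edges form a forest whose roots are $Y$. Put $g_v=\prod_{w:c(w)=v}\xi_w$, take $\eta_v=q_v\xi_vg_v$, and use the witness (A.2).

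Expanding (A.6) gives a term $\prod_{Y^*}q_v\prod_{F}\xi_vg_v$ for each $F$ with $D\subseteq F\subseteq Y^*$. For $w\notin Y$, the exponent of $\xi_w$ is $\mathbf 1\{w\in F\}+\mathbf 1\{c(w)\in F\}$. The term survives summation exactly when $F$ is a union of trees. It then equals $\prod_Yq_v\prod_{F\cap Y}\xi_v$.

Different surviving sets $F$ have different intersections with $Y$, so these functions are linearly independent. The set $F=Y^*$ survives. Thus (A.6) is nonzero for some $x$ at the witness, and hence for almost every $\theta$. □

## B STATISTICAL ARGUMENTS

### B.1 Proof of Proposition 1

Under (5), let $\lambda$ and $\beta$ be the laws of $W_1$ and $W_2$. Put $\lambda_t=\mathbb P(W_1\in\cdot\,,T=t)$ and $\beta_y=\mathbb P(W_2\in\cdot\,,Y(t)=y)$. Then
$$\mu=\lambda*\beta,\qquad\mu_t=\lambda_t*\beta,\qquad\mu_{ty}=\lambda_t*\beta_y.$$
The choice $\nu=\lambda*\beta_y$ shows that $\Delta=0$.

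Convolution with a sub-probability measure does not increase $\|\cdot\|$. For any distribution, it follows that
$$|\Delta_n-\Delta|\le\|\hat\mu-\mu\|+\|\hat\mu_t-\mu_t\|+\|\hat\mu_{ty}-\mu_{ty}\|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability that any one term exceeds $r$ by $2e^{-2nr^2}$. For a sub-distribution, apply it to the variable equal to $\arctan W$ on the relevant event and to $2$ elsewhere. Hence $\mathbb P(|\Delta_n-\Delta|>3r)\le6e^{-2nr^2}$, which gives both probability bounds.

For the last claim, suppose $\Delta=0$. A minimizing sequence has a vaguely convergent subsequence, with a sub-probability limit $\nu$. Convolving a compactly supported continuous function with a finite measure gives a continuous function vanishing at infinity. We may therefore pass to the limit and obtain $\nu*\mu_t=\mu*\mu_{ty}$.

By Tonelli's theorem, $\nu$ has all exponential moments. Its Laplace transform is entire and equals
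$$\mathbb E[e^{zW}]\;R_{V,T}(t,y;z).$$
Let $E$ be the zero set of $\mathbb Ee^{zW}$, which contains $Z(V)$. It suffices to show that, for almost every $\theta$, the function $R_{V,T}(t,y;\cdot)$ has a pole outside $E$.

Apply the (F3) argument of Appendix A.3 with this $E$ and $x^*=(t,y)$. Take $k_0\in K(T)$ with a nonconstant signal. That argument needs only a witness for (A.3). If $k_0$ is private, the earlier witness applies, since it used only $m_{k_0}(0)=0$ and $m_{k_0}\not\equiv0$.

If $k_0$ is shared, take $g_T=0$ and $g_Y=h_{k_0}$. Omitting positive constants, $a=1$, $\dot a=\xi_Tm_{k_0}$ and $J(0)=\xi_T\xi_Y\ne0$. So (A.3) holds in this case too. □

### B.2 Proof of Proposition 2

We select among countably many compact classes, in the spirit of Dembo & Peres (1994).

**Compact classes.** A *structure* consists of a directed acyclic graph on $V$ and the children of finitely many factors. Fix a structure and an integer $b$. Consider all tuples $(M_k,N_A(x;\cdot))_{k,A,x}$ of holomorphic functions on $|z|<\rho+1$ that are bounded by $b$ and have $M_k(0)=1$. Require the identities of Lemma 1(b)–(d), with denominators cleared. By Montel's theorem, these tuples form a compact metrizable space under locally uniform convergence.

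Call a tuple *regular* if every $N_A(x;0)$ is nonzero and Assumptions 2 and 4 (and 3, if asserted) hold in the following local form. Disjointness of zeros and (F1) are imposed on $|z|\le\rho$. The required zeros and poles must lie in $|z|<\rho$. The true model gives a regular tuple for some $b$.

Regularity is an open condition. Nonvanishing at zero, absence of common zeros on a compact disc, and the non-identities (F2) and (F4) all persist under small perturbations. The required zeros persist by Hurwitz's theorem. So do the required poles: on a small disc free of zeros of $M_V$, the denominator continues to have more zeros than the numerator.

An open subset of a compact metric space is a countable union of compact sets. We can thus list all regular tuples in nonempty compact classes $\mathcal C_1,\mathcal C_2,\dots$, each with one structure.

Run Algorithm 1 on a regular tuple, using only poles in $|z|\le\rho$. The argument of Appendix A.2 shows that each decision is the one dictated by the tuple's structure. The decisions are also functions of $Q_V$ alone. Regular tuples with the same $Q_V$ therefore give the same verdict and formula.

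**Selection.** Let $f_x(s)=\mathbb E[e^{isW}\mathbf 1\{X=x\}]$ and $f=\sum_xf_x$. For a tuple, define
$$d=\max_x\big\|f_x(s)M_V(is)-f(s)N_V(x;is)\big\|_{L^2[-\rho,\rho]}.$$
Define $d_n$ in the same way from the empirical transforms $\hat f_x$. Select the first $j\le n$ with $\min_{\mathcal C_j}d_n\le n^{-1/3}$, or $j=1$ if there is none. Report the verdict and formula of its structure.

The function $d$ is continuous and vanishes at the true tuple. Any tuple with $d=0$ has the true $Q_V$, by the identity theorem. Let $j^*$ be the first index with $\min_{\mathcal C_j}d=0$. The finitely many earlier minima are positive by compactness.

On $\mathcal C_1,\dots,\mathcal C_{j^*}$, the difference $|d_n-d|$ is at most a constant times $\max_x\|\hat f_x-f_x\|_{L^2[-\rho,\rho]}$. This maximum has mean $O(n^{-1/2})$ and changes by $O(1/n)$ when one observation changes. By the bounded-differences inequality, $|d_n-d|\le n^{-1/3}$ on all these classes with probability at least $1-Ce^{-cn^{1/3}}$. For large $n$, this event forces the selection of $j^*$. Enlarging $C$ covers the remaining $n$.

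At $z=0$, the selected formula is a rational function of the cell probabilities of $X$, with denominators that are positive at the true law. The multinomial central limit theorem and the delta method give the final claim. □
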